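# The Price of a Dimension: Stable Online Function Approximation in Nonexpansive Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

An averaging function approximator turns value iteration into exact value iteration for a derived environment, but an agent that learns online cannot draw transitions from that environment. We replace the derived environment by a derived game, in which every real trajectory is a legal play, and obtain a model-free Q-learning rule with a stable approximator.

We analyze the rule along a single trajectory. The environment has finitely many actions, states in the $d$-dimensional unit cube, bounded Lipschitz costs, and transitions that do not expand Euclidean distances in mean square. Without discounting, if values have bounded span, the rule comes within $\epsilon$ of the optimal average cost in $\tilde O(\epsilon^{-3d/2-3})$ steps, and every learner needs $\tilde\Omega(\epsilon^{-3d/2-1})$ steps in the worst case. With discount $1-1/H$ the rule needs $\tilde O((H^{3/2}/\epsilon)^dH^4/\epsilon^2)$ steps. For large $H$ and $e^{-H}\le\epsilon\le1$, this is optimal up to logarithms and one factor of $H$. The lower bounds assume $d\ge2$ and at least four actions.

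Earlier online analyses, applied to these environments, give $2$ in place of $3/2$. We also find the corresponding exponent for other moments and for the $\ell_r$ norms with $1\le r\le2$. If transitions may expand distances by any fixed factor greater than one, nondiscounted learning can take time exponential in $1/\epsilon$.

**Keywords:** reinforcement learning, dynamic programming, Q-learning, function approximation, regret

## 1 Introduction and background

An agent in a continuous state space may never see the same state twice. To learn, it must use what happened at one state to predict what will happen at another. Each such prediction carries a small error, and dynamic programming strings many of them together. The way these errors accumulate determines how finely the agent must resolve its state space. Since that resolution is paid for in every dimension, it dominates the cost of learning.

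Gordon [Gor95] showed that discounted value iteration is stable with any approximator that is a nonexpansion in max norm. For averagers, such as linear interpolation, he showed that the approximate algorithm exactly solves a derived process, in which the state is scattered onto sample points after each step. He left two difficulties. For nondiscounted processes, his error guarantee requires exact representation of the value function. Online, the agent is not scattered onto the sample points, so it cannot observe the derived process. Crediting each observation to the nearest sample point introduces hidden state.

Optimistic exploration has since made this kind of hidden state manageable. There are regret bounds for aggregated states [DVZ19, DVZ22], nets and adaptive partitions [SS19, SBY19], and kernel averagers [DMP+21, LLW26]. These analyses charge the agent, on every step, for the variation of the values across one cell. Suppose the horizon is $H$ and the transitions do not expand distances. Values can then have slope $H$, so cells of width $h$ cost $Hh$ per step and $H^2h$ in all. Accuracy $\epsilon$ takes $(H^2/\epsilon)^d$ cells. For average cost, the usual reduction with $H\approx1/\epsilon$ [WJL+20] leads to $\epsilon^{-2d}$ cells.

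Coarser cells suffice if transition probabilities are Lipschitz in total variation [OR12, SX18, ZL23], but that assumption excludes even deterministic motion in a straight line. Nonexpansive transitions have also been studied with a simulator [Bel26], which lets the learner choose its sample states.

There is reason to think that $H^2h$ is too much. Interpolation scatters the state without bias, and unbiased errors should accumulate like $\sqrt H$, as they do in numerical schemes for transport [DL11]. This argument concerns the derived process, however, which is just what an online agent lacks. Its position within a cell depends on its own past decisions and can be systematically biased.

We will show that an online agent can have the square root anyway, and that no agent can have a better exponent per dimension. Let the transitions be nonexpansive in the $p$-th moment of the $\ell_r$ distance, where $1\le r\le2$, and put $q=\min(p,r)$. Up to logarithms, and constants that may depend on $d$, we obtain these bounds on the number of steps needed for accuracy $\epsilon$.

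| | $n$ | upper bound | lower bound, $p\le r$ | lower bound, $p>r$ |
|---|---|---|---|---|
| discounted | $H^{1+1/q}/\epsilon$ | $n^dH^4/\epsilon^2$ | $n^dH^3/\epsilon^2$ | $n^{d-1}$ |
| nondiscounted, bounded span | $\epsilon^{-(1+1/q)}$ | $n^d/\epsilon^3$ | $n^d/\epsilon$ | $n^{d-1}$ |

The lower bounds need $d\ge2$ and at least four actions. In the first row they need large $H$ and $e^{-H}\le\epsilon\le1$, and in the second they need small $\epsilon$. In every case the price of one more dimension is a factor of $n$. We do not close the remaining gaps, whose exponents are independent of $d$.

Several of our tools are old. The approximator is a min-plus expansion of the kind used in [FM00, AGL08, Bac19, LK24]. Comparing two trajectories through a power of their distance comes from viscosity solutions [CL84] and from control with a guide [KS88]. The learning rates, and the way we sum over them, are due to Jin, Allen-Zhu, Bubeck and Jordan [JABJ18]. We use the total variance argument of [AMK13] and the change of measure of [ACFS02]. The new step is to show that a coarse approximator contains an accurate solution of Bellman's *inequality*, and that Q-learning pays for only a $1/H$ fraction of the slack in that inequality.

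## 2 Definitions and basic theorems

Fix $r\in[1,2]$ and $p\in[1,\infty]$, and let $q=\min(p,r)$. We write $|\cdot|$ for the $\ell_r$ norm.

DEFINITION: A *process* consists of a compact state space $S\subseteq[0,1]^d$, a finite action set $A$, costs $c(x,a)\in[0,1]$, and next-state distributions $P(x,a)$. We write $PF(x,a)$ for the mean of $F$ under $P(x,a)$.

The state space need not be convex, and the agent need not know it.

DEFINITION: A process is *nonexpansive of order $p$* if two conditions hold for all $x,y,a$. First, $|c(x,a)-c(y,a)|\le|x-y|$. Second, there is a coupling of $X\sim P(x,a)$ and $Y\sim P(y,a)$ under which $|X-Y|$ has $L^p$ norm at most $|x-y|$.

For example, a system $x'=f(x,a,\xi)$ with independent noise $\xi$ has transitions of order $\infty$ if every $f(\cdot,a,\xi)$ is a nonexpansion. Motion by steps that stop at the walls, as in the puddle world of [Gor95], is of this kind. Order 2 means nonexpansion in mean square, and order 1 is the usual Wasserstein–Lipschitz condition with constant one. Each order implies all lower orders. For nonexpansive systems in control theory, see [QR11].

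For a discount $\gamma\in[1/2,1)$ put $H=1/(1-\gamma)$. The optimal values satisfy $Q^*=c+\gamma PV^*$ and $V^*=\min_aQ^*$. The *span* of a function is its supremum minus its infimum.

**Lemma 2.1** *If the transitions are nonexpansive and the costs are $L$-Lipschitz, then $V^*$ is $LH$-Lipschitz.*

PROOF: By the coupling, one backup turns an $L'$-Lipschitz function into an $(L+\gamma L')$-Lipschitz function. Iterate from zero. □

**Lemma 2.2** *Let $m$ be the midpoint of $x$ and $y$. For every $z$,*
$$2^{1-q}|x-y|^q\;\le\;|x-z|^q+|y-z|^q\;\le\;2^{1-q}|x-y|^q+2|z-m|^q .$$

PROOF: The first inequality follows from the triangle inequality and convexity. For real $a,b$,
$$\tfrac12(|a+b|^r+|a-b|^r)\le(a^2+b^2)^{r/2}\le|a|^r+|b|^r .$$
Sum over coordinates. For vectors $u,v$, concavity of $t^{q/r}$ then gives
$$\tfrac12(|u+v|^q+|u-v|^q)\le(|u|^r+|v|^r)^{q/r}\le|u|^q+|v|^q .$$
Take $u=(x-y)/2$ and $v=m-z$. □

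An online learner starts at some $x_1$. At time $t$ it chooses $a_t$, pays and observes $c_t=c(x_t,a_t)$, and moves to $x_{t+1}\sim P(x_t,a_t)$. It has no other access to the process. It may know the length $T$ of the run and the parameters of the class. For every learner and every bounded measurable $F$,
$$E\sum_{t=1}^T\bigl(F(x_t)-\gamma PF(x_t,a_t)\bigr)=\frac1H\sum_{t=1}^TEF(x_t)+\gamma E\bigl(F(x_1)-F(x_{T+1})\bigr).\tag{1}$$

DEFINITION: The *gap* of action $a$ at $x$ is $Q^*(x,a)-V^*(x)$. Let $R_T$ be the expected sum of the gaps of the learner's first $T$ actions. The *discounted loss* is $HR_T/T$. The *nondiscounted loss* is $(E\sum_{t\le T}c_t-J_T(x_1))/T$, where $J_T$ is the least expected $T$-step cost for an agent that knows the process.

The factor $H$ puts the discounted loss in units of value. A policy whose gap is $\epsilon/H$ on every step is $\epsilon$ worse than optimal.

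DEFINITION: The *learning time* of a class at accuracy $\epsilon$ is the least $T_0$ with the following property. For each $T\ge T_0$, some learner has loss at most $\epsilon$ for every process in the class and every initial state.

The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log(H/\epsilon)$, or of $\log(2/\epsilon)$ when there is no discount. These powers and the hidden constants may depend on $d$ and $|A|$.

## 3 Main results: the discounted case

Fix an accuracy parameter $\rho\in(0,1/H]$, and put $h=\rho H^{-1/q}$. Let $Z$ be a grid of $O(h^{-d})$ points such that every point of the cube is within $h$ of $Z$. The points of $Z$ need not be states. Put $K=|A||Z|$.

DEFINITION: Let $\lambda=2^qH\rho^{1-q}$. The *bowl* at $z\in Z$ is the function $\phi_z(x)=\lambda|x-z|^q$ for $|x-z|\le2\rho$, with $\phi_z(x)=\infty$ elsewhere. A vector $\theta\in\mathbb R^{A\times Z}$ represents the value function
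$$V_\theta(x)=\min_{a,z}\bigl(\theta(a,z)+\phi_z(x)\bigr).$$

To fit a target with bowls, lower each bowl until it touches the target, and take their minimum. This mapping is monotone and commutes with adding constants, so it is a nonexpansion in max norm. It is not an averager. It assigns each state to one grid point, but the assignment depends on the values.

There is still a derived environment, and it is a game. At $x$ the agent names a pair $(a,z)$ and pays $\phi_z(x)$. An opponent moves the agent to any state $\tilde x$ within $2\rho$ of $z$ and refunds $\phi_z(\tilde x)$. Then action $a$ is taken from $\tilde x$. The opponent is allowed to leave the agent where it is, so every real trajectory is a legal play. The hidden state has become the opponent's move.

DEFINITION: For $|x-z|\le2\rho$, the *slack* of $\theta$ at $(x,a,z)$ is
$$\theta(a,z)+\phi_z(x)-c(x,a)-\gamma PV_\theta(x,a).$$

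If all slacks are nonnegative, $V_\theta$ bounds the value of the game from above. Notice that the opponent may move the agent by about $\rho$ on every step, and one such move can change its value by $H\rho$. The next lemma says that, because of the refunds, all of these moves together cost only $O(H\rho)$.

**Lemma 3.1 (Derived game)** *Let the transitions be nonexpansive of order $p$. Let $\tilde c\ge0$ be any 2-Lipschitz cost function, with optimal values $\tilde Q$ and $\tilde V$. There is a $\bar\theta\ge0$ whose slacks for $\tilde c$ lie in $[0,42H\rho]$, and for which $\tilde V\le V_{\bar\theta}\le\tilde V+14H\rho$.*

PROOF: Put $\kappa=2^{1-q}\lambda=2H\rho^{1-q}$, and define
$$\bar\theta(a,z)=10H\rho+\min_{y\in S}\bigl(\tilde Q(y,a)+\lambda|y-z|^q\bigr),\qquad W(x)=\min_{y\in S}\bigl(\tilde V(y)+\kappa|x-y|^q\bigr).$$
Write $\bar V=V_{\bar\theta}$.

If $|x-y|\ge\rho$, then $\kappa|x-y|^q\ge2H|x-y|$. By Lemma 2.1, the minimum defining $W(x)$ is therefore attained at some $y$ within $\rho$ of $x$. Choose $a$ optimal at $y$, and choose $z\in Z$ within $h$ of the midpoint of $x$ and $y$. Then $|x-z|\le2\rho$. Since $2\lambda h^q\le8\rho$, Lemma 2.2 gives
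$$\bar V(x)\le W(x)+10H\rho+8\rho.\tag{2}$$
As $W\le\tilde V$ and $H\ge2$, this proves the upper bound on $\bar V$.

Now take any $x,y,a$, and let $(X,Y)$ be the coupled next states. We have $W(X)\le\tilde V(Y)+\kappa|X-Y|^q$ and $E|X-Y|^q\le|x-y|^q$. So (2) gives
$$\tilde c(x,a)+\gamma P\bar V(x,a)\le\tilde Q(y,a)+2|x-y|+\gamma\kappa|x-y|^q+10\gamma H\rho+8\rho .$$
For $t\ge0$ we have $2t\le2\rho+2\rho^{1-q}t^q=2\rho+(1-\gamma)\kappa t^q$. Also $\gamma H+1=H$. Hence, for every $z$,
$$\begin{aligned}\tilde c(x,a)+\gamma P\bar V(x,a)&\le\tilde Q(y,a)+\kappa|x-y|^q+10H\rho\\&\le\tilde Q(y,a)+\lambda|y-z|^q+\lambda|x-z|^q+10H\rho,\end{aligned}$$
where the second step is Lemma 2.2. Minimizing over $y$ shows that the slacks are nonnegative. Thus a backup with costs $\tilde c$ does not increase $\bar V$, and so $\tilde V\le\bar V$.

Finally, let $|x-z|\le2\rho$. Taking $y=x$ in the definition of $\bar\theta$ gives
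$$\bar\theta(a,z)+\phi_z(x)\le\tilde Q(x,a)+10H\rho+2\lambda(2\rho)^q\le\tilde Q(x,a)+42H\rho .$$
Since $\tilde c+\gamma P\bar V\ge\tilde Q$, the slacks are at most $42H\rho$. □

We allowed other cost functions in order to make room for sampling noise. Let $B\in[1,H]$ be a known bound on the span of $V^*$; the choice $B=H$ always works. Put $\tau=\rho/(126B)$.

**Lemma 3.2** *For a nonexpansive process of order $p$, there is a $\bar\theta\ge0$ with the following properties. Write $\bar V=V_{\bar\theta}$, and let $\nu(x,a)$ be the variance of $\bar V$ under $P(x,a)$.*

1. *$V^*\le\bar V\le V^*+15H\rho$.*
2. *The slack at $(x,a,z)$ lies between $\tau\nu(x,a)$ and $43H\rho$.*
3. *For every learner, $\tau E\sum_{t\le T}\nu(x_t,a_t)\le\rho T+1$.*

PROOF: Let $f=V^*-\min V^*$, and let $v(x,a)$ be the variance of $f$ under $P(x,a)$. For $b\in[0,B]$ the function $(f-b)^2$ is $2BH$-Lipschitz. So is $P(f-b)^2$, and so is its minimum over $b$, which is $v$.

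From $V^*\le c+\gamma PV^*$ we get $f-Pf\le1$ for every action. Therefore $f^2-(Pf)^2\le2B$, that is,
$$v\le Pf^2-f^2+2B.$$
Along any trajectory this telescopes to
$$E\sum_{t\ge1}\gamma^{t-1}v(x_t,a_t)\le2BH+B^2\le3BH,\qquad E\sum_{t\le T}v(x_t,a_t)\le2BT+B^2.\tag{3}$$

Put $\tilde c=c+\tau(2v+120)$. Its Lipschitz constant is at most $1+4\tau BH\le2$. Following the optimal policy for $c$ and using (3), we find $V^*\le\tilde V\le V^*+H\rho$. Take $\bar\theta$ from Lemma 3.1. Property 1 follows.

Since $H\rho\le1$, the difference $\bar V-V^*$ lies in $[0,15]$. Thus $\nu\le2v+2\cdot15^2/4\le2v+120$. The slack for $c$ exceeds the slack for $\tilde c$ by $\tau(2v+120)$. This is at least $\tau\nu$, and at most $\tau(B^2/2+120)\le H\rho$. That proves property 2. Property 3 follows from $\nu\le2v+120$ and (3). □

The learner never computes $\bar\theta$. It only needs to know that such a vector exists.

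DEFINITION: Put
$$G=\lceil H\rceil,\qquad\iota=\log(2KT^2),\qquad\alpha_k=\frac{G+1}{G+k},\qquad b_k=\frac{2G\iota}{\tau k}.$$
*Bowl Q-learning* stores a visit count, a running average $w(a,z)$, and a parameter $\theta(a,z)$ for each pair. All start at zero. At time $t$ it selects the pair $(a,z)$ that minimizes $\theta(a,z)+\phi_z(x_t)$, breaking ties in a fixed order, and takes action $a$. If this is the $k$-th selection of that pair, it sets
$$\begin{aligned}w(a,z)&\leftarrow(1-\alpha_k)\,w(a,z)+\alpha_k\bigl(c_t+\gamma V_\theta(x_{t+1})-\phi_z(x_t)\bigr),\\ \theta(a,z)&\leftarrow\max\bigl(\theta(a,z),\;w(a,z)-b_k\bigr).\end{aligned}$$

The rule stores $3K$ numbers and takes $O(K)$ operations per step.

**Theorem 3.1** *Let the process be nonexpansive of order $p$. Let $0<\rho\le1/H$, and let $V^*$ have span at most $B\in[1,H]$. From any initial state, bowl Q-learning satisfies*
$$R_T\le60\rho T+C\,\frac{KHB\iota^2}{\rho},$$
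*where $C$ is an absolute constant.*

PROOF: Take $\bar\theta$ and $\bar V$ from Lemma 3.2. Let $j_t=(a_t,z_t)$ be the pair selected at time $t$. Let $s_t$ be the slack of $\bar\theta$ at $(x_t,a_t,z_t)$, and let $\nu_t=\nu(x_t,a_t)$. Write $\theta_t$ for the parameters before step $t$, and put $\Delta_t=\bar V-V_{\theta_t}$.

By Lemma 3.2, $\bar V\le H+15$, and $\bar V$ has span at most $16B$. The upper bound on the slack shows that $\bar\theta(j)\le M:=H+59$ for every pair $j$ that can be selected.

*The averages.* The target used at step $t$ equals
$$\bar\theta(j_t)-s_t-\gamma\Delta_t(x_{t+1})+\xi_t,\qquad\text{where }\xi_t=\gamma\bigl(\bar V(x_{t+1})-P\bar V(x_t,a_t)\bigr).\tag{4}$$
Suppose a pair has been selected at times $t_1,\dots,t_k$. Its running average is then the combination of these targets with weights $\alpha_k^i=\alpha_i\prod_{l=i+1}^k(1-\alpha_l)$. The weights sum to one. By [JABJ18, Lemma 4.1],
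$$\max_{i\le k}\alpha_k^i\le\frac{2G}k,\qquad\sum_{k\ge i}\alpha_k^i=1+\frac1G.\tag{5}$$

*The noise.* Given the past, $\xi_t$ has mean zero and variance at most $\nu_t$, and $\tau|\xi_t|\le1$. So for $|\beta|\le\tau$, the conditional mean of $\exp(\beta\xi_t-\beta^2\nu_t)$ is at most one.

Fix a pair, a count $k\le T$, and a sign. Use the multiplier $\beta=\pm\tau k\alpha_k^i/(2G)$ at the $i$-th selection of the pair, for $i\le k$, and use zero at all other times. By (5) these multipliers are admissible. Apply Markov's inequality to the resulting supermartingale, and take a union bound. With probability at least $1-1/T$,
$$\Bigl|\sum_i\alpha_k^i\xi_{t_i}\Bigr|\le\tau\sum_i\alpha_k^i\nu_{t_i}+b_k\tag{6}$$
for every pair and every count it reaches. Assume for now that (6) holds.

*Optimism.* We claim that $\theta_t\le\bar\theta$, and hence $\Delta_t\ge0$, for all $t$. This is true at the start. If it has been true so far, then (4) and (6) give
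$$w(j)-b_k\le\bar\theta(j)-\sum_i\alpha_k^i(s_{t_i}-\tau\nu_{t_i})\le\bar\theta(j),$$
so the next update preserves it.

*Summing the errors.* Put $u_t=s_t+\gamma\Delta_t(x_{t+1})+\tau\nu_t\ge0$. The other side of (6) shows that, after $k\ge1$ selections of $j$,
$$\bar\theta(j)-\theta(j)\le2b_k+\sum_i\alpha_k^iu_{t_i}.$$
Let $e_t=\bar\theta(j_t)-\theta_t(j_t)$. At the first selection of a pair, $e_t\le M$. Summing the last display over the later selections and using (5), we get
$$\sum_te_t\le KM+2K\sum_{k\le T}b_k+\Bigl(1+\frac1G\Bigr)\sum_tu_t.\tag{7}$$

Put $g_t=c_t+\gamma P\bar V(x_t,a_t)-\bar V(x_t)$. Because $j_t$ attains the minimum in $V_{\theta_t}(x_t)$, we have the identity
$$e_t=s_t+g_t+\Delta_t(x_t).$$
Substitute it into (7). The slack appears on both sides, and all but a fraction $1/G$ of it cancels. Since $\gamma(1+1/G)\le1$,
$$\sum_tg_t\le KM+2K\sum_{k\le T}b_k+\frac1G\sum_ts_t+2\tau\sum_t\nu_t+\sum_t\bigl(\Delta_t(x_{t+1})-\Delta_t(x_t)\bigr).$$
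The third term is at most $43\rho T$. For the last term, note that $\Delta_t(x_{t+1})-\Delta_{t+1}(x_{t+1})$ is at most the increase in $\theta(j_t)$ at step $t$. These increases total at most $KM$. What remains telescopes to at most $M$.

*Expectations.* We always have $g_t\le17B$, so the event on which (6) fails contributes at most $17B$ to $E\sum_tg_t$. Also $\sum_{k\le T}b_k=O(HB\iota^2/\rho)$. With property 3 of Lemma 3.2, this gives
$$E\sum_tg_t\le45\rho T+O(KHB\iota^2/\rho).$$
Let $D=\bar V-V^*$, which lies in $[0,15H\rho]$. The gap at step $t$ is $g_t+D(x_t)-\gamma PD(x_t,a_t)$. By (1), the terms in $D$ add at most $15\rho T+15$. □

**Corollary 3.1** *For $H\ge2$ and $\epsilon\le1$, the discounted nonexpansive processes of order $p$ have learning time*
$$\tilde O\Bigl(\bigl(H^{1+1/q}/\epsilon\bigr)^d\,H^4/\epsilon^2\Bigr).$$

PROOF: Take $B=H$ and $\rho=\epsilon/(120H)$. Then $K=O((H^{1+1/q}/\epsilon)^d)$, and the loss is at most $\epsilon/2+O(KH^4\iota^2/(\epsilon T))$. □

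## 4 Nondiscounted processes

Without a discount, one early mistake might trap the agent forever. We exclude this in the usual way.

DEFINITION: A process has *span at most $B$* if its optimal value function has span at most $B$ for every discount $\gamma\in[1/2,1)$.

For example, suppose the agent can get from any state to any other in at most $B$ steps on average. Then the span is at most $B$. The definition does not require any policy to mix, and it does not bound the slope of the values as $\gamma\to1$.

**Theorem 4.1** *Fix $B\ge1$. For $\epsilon\le1$, the nonexpansive processes of order $p$ and span at most $B$ have nondiscounted learning time*
$$\tilde O\bigl(\epsilon^{-(1+1/q)d-3}\bigr),$$
*where the constant depends on $B$. Bowl Q-learning attains this bound.*

PROOF: Run bowl Q-learning with $\rho=\epsilon/(120+2B)$ and the artificial horizon $H=1/\rho$. For any agent, $c_t$ equals the gap at step $t$ plus $V^*(x_t)-\gamma PV^*(x_t,a_t)$. Apply (1) to our learner, and also to the best $T$-step strategy, whose gaps are nonnegative. We get
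$$E\sum_tc_t\le R_T+\frac TH\max V^*+B,\qquad J_T(x_1)\ge\frac TH\min V^*-B.$$
By Theorem 3.1, the loss is at most
$$(60+B)\rho+O\bigl(KB\iota^2/(\rho^2T)\bigr).$$
The first term is $\epsilon/2$. Since $h=\rho^{1+1/q}$, we have $K=O(\rho^{-(1+1/q)d})$, and the result follows. □

With Euclidean distance and $p\ge2$, the total regret against the best $T$-step strategy is therefore $\tilde O(T^{1-2/(3d+6)})$. What was a saving in the horizon has become a saving in the exponent of $T$.

## 5 Can any learner do better?

We will show that the factor $n$ per dimension cannot be improved. The idea is to hide a small advantage in one of many places. The advantage keeps paying for about $H$ steps, so the place that hides it can be very small.

### 5.1 Hiding an advantage

Consider discounted processes $M_0,M_1,\dots,M_N$ on $[0,1]^d$, with the same costs and with optimal values $V_i$. Suppose $M_i$ differs from $M_0$ only in the transitions of one action, called *probe*, on a set $E_i$. Suppose also that these sets are disjoint. Call $\gamma(P_0-P_i)V_0(x,a)$ the *gain* of $(x,a)$ in $M_i$.

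If a strategy uses only actions that are optimal in $M_0$, its value in $M_i$ is $V_0$ minus its expected discounted sum of gains. This follows by telescoping Bellman's equation for $M_0$.

**Lemma 5.1** *Let $\eta>0$, $\Lambda\ge1$ and $\chi\in(0,\infty]$. Suppose that for every $i\ge1$:*

1. *all gains lie in $[0,\Lambda\eta]$;*
2. *$V_0-V_i\ge3H\eta$ at every state;*
3. *$\mathrm{KL}(P_0(x,a)\,\|\,P_i(x,a))\le\chi$ for all $x,a$.*

*If $N\ge4\Lambda$ and*
$$2\Lambda H\le T\le\frac{N\max(1,1/\chi)}{8\Lambda^2},$$
*then every learner has $R_T\ge2\eta T$ on some $M_i$. The same bound holds for the sum of the gaps of $M_i$ if, after each step, the state is sent to the origin with probability $1/H$.*

PROOF: Let $k_i$ be the number of probes made in $E_i$. Choose $i$ such that $k_i$ has mean at most $T/N$ under $M_0$.

Compare the laws of the run under $M_0$ and $M_i$. They agree until the first probe in $E_i$, so their total variation distance is at most $T/N$. By the chain rule and Pinsker's inequality, it is also at most $\sqrt{\chi T/(2N)}$. One of these bounds is at most $1/(4\Lambda)$. Hence the mean of $k_i$ under $M_i$ is at most $T/N+T/(4\Lambda)\le T/(2\Lambda)$.

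Put $D=V_0-V_i$. One backup in $M_i$ lowers $V_0$ by at most $\Lambda\eta$, so $3H\eta\le D\le\Lambda H\eta$. The gap in $M_i$ equals the gap in $M_0$, minus the gain, plus $D-\gamma P_iD$. By (1), the expected sum of $D-\gamma P_iD$ is at least $3\eta T-\Lambda H\eta$. With returns to the origin, that sum is instead $TD(0)/H+E(D(x_1)-D(x_{T+1}))$, which obeys the same bound. In either case the expected sum of gaps is at least
$$3\eta T-\Lambda H\eta-\Lambda\eta\cdot\frac T{2\Lambda}\;\ge\;2\eta T.\qquad\square$$

### 5.2 Two hard families

Let $d\ge2$ and $m=\log(H/\eta)$, and assume $1\le m\le3H$. Put $H'=1/(1-\gamma^2)$ and $\mu=\gamma H'/H=\gamma/(1+\gamma)$, so that $1/3\le\mu<1/2$.

The agent will steer with two actions, *load* 0 and *load* 1. They are based on the nonexpansions
$$L_b(w_1,\dots,w_k)=\bigl(w_2,\dots,w_k,(w_1+b)/2\bigr),\qquad b\in\{0,1\}.$$
From any point of $[0,1]^k$, a suitable sequence of $kj$ such steps ends within $k2^{-j}$ of any given target. So there is an integer $\ell\ge2$, with $\ell=O(m)$, such that $\ell-1$ steps give precision $\eta/H$ for every $k\le d$. Since $m\le3H$, the number $\gamma^{2\ell}\ge4^{-2\ell/H}$ is at least a positive constant depending on $d$. Therefore
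$$\sum_{j\ge1}\gamma^{2j\ell}\ge\frac{\gamma^{2\ell}H}{2\ell}=\Omega(H/m).\tag{8}$$
Below, $C_1\ge2$ is a sufficiently large constant depending on $d$. We put $\Lambda=C_1m$ and $\sigma=\Lambda\eta$.

**Lemma 5.2** *If $\sigma\le1/2$, there are deterministic nonexpansive processes with four actions that satisfy conditions 1–3 of Lemma 5.1, with $\chi=\infty$ and $N=\Omega((H^{1/r}/\sigma)^{d-1})$. Their costs lie in $[1-\sigma,1]$.*

PROOF: Write $x=(s,w)$ with $w\in[0,1]^{d-1}$. Put $\bar s=\min(s,\sigma)$ and $u=\sigma/H$. Every action costs $1-\bar s$. Load $b$ leads to $(\gamma\bar s,L_b(w))$, and the fourth action duplicates a load. In $M_0$, probe leads to $(\gamma\bar s,0)$. Thus all actions are optimal in $M_0$, and $V_0=H-H'\bar s$.

In $M_i$, probe leads to $(f_i(x),0)$, where $w_i$ is a hidden point and
$$f_i(x)=\max\bigl(\gamma\bar s,\;\sigma+u-|(\bar s,w)-(\sigma,w_i)|\bigr).$$
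This function is 1-Lipschitz and lies between $\gamma\bar s$ and $\bar s+u$. The gain of a probe is $\mu H(\min(f_i,\sigma)-\gamma\bar s)$, which lies in $[0,2\mu Hu]\subseteq[0,\sigma]$.

Consider the strategy that repeatedly loads $\ell-1$ times toward $w_i$ and then probes. At each probe, $\bar s\le\gamma\sigma=\sigma-u$ and $|w-w_i|\le u/2$. So $\min(f_i,\sigma)\ge\bar s+u/2$, and the gain is at least $\sigma/6$. By (8), $V_0-V_i=\Omega(\sigma H/m)$. This is at least $3H\eta$ when $C_1$ is large.

Finally, suppose $f_i(x)>\gamma\bar s$, and put $a=\sigma-\bar s$. Then $|(a,w-w_i)|<a+2u$, so
$$|w-w_i|^r<(a+2u)^r-a^r\le4u(2\sigma)^{r-1}\le8\sigma^r/H .$$
The sets $E_i$ are therefore disjoint if the points $w_i$ are $16\sigma H^{-1/r}$ apart. □

**Lemma 5.3** *Let $p<\infty$ and $2\sigma\le\beta\le1$. There are nonexpansive processes of order $p$ with four actions that satisfy conditions 1–3 of Lemma 5.1, with $\chi=\sigma^2/(\beta^2H)$ and $N=\Omega((H^{1/p}/\sigma)^d)$. Their costs lie in $[1-\beta,1]$.*

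PROOF: Let $\psi(x)=\min(\beta,\max(0,s-1/2))$, where $s$ is the first coordinate of $x$. For $\omega\in[0,1]$, *prize* $\omega$ is the state $(1/2+\beta(1+\omega)/8,0,\dots,0)$. The actions are as follows, with the minimum taken coordinatewise.

| action | cost | with probability $\gamma$ | with probability $1/H$ |
|---|---|---|---|
| hold | $1-\psi(x)$ | stay at $x$ | go to $0$ |
| load $b$ | $1$ | go to $\frac12L_b(\min(2x,1))$ | go to a uniform prize |
| probe | $1$ | go to $0$ | go to a prize with density $1+\zeta(x)(2\omega-1)$ |

In $M_0$ we set $\zeta=0$. In $M_i$ we choose a hidden point $y_i\in[0,1/2]^d$ and set
$$\zeta(x)=\max\bigl(0,\;\sigma-H^{1/p}|x-y_i|\bigr)/\beta\;\le\;1/2 .$$
The sets $E_i$ are balls of radius $\sigma H^{-1/p}$, which gives the stated $N$.

*Nonexpansion.* For hold and load, use the same random choices from both states. For probe, the distribution function of $\omega$ is $\omega+\zeta(\omega^2-\omega)$, and its density is at least $1/2$. So its quantiles are $\frac12$-Lipschitz in $\zeta$. Couple by quantiles. The two next states then differ with probability at most $1/H$, and by at most $H^{1/p}|x-y|$. The process therefore has order $p$.

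*Divergence.* For $|t|\le1/2$ we have $-\log(1+t)\le-t+t^2$. So the divergence for one probe is at most $\zeta^2/(3H)\le\chi$.

*The values of $M_0$.* A uniform prize has mean $\psi$ equal to $\bar\psi=3\beta/16$. We claim that $V_0=H-U$, where
$$U(x)=\max\bigl(\Gamma,\;H'\psi(x)+\mu\Gamma\bigr),\qquad\Gamma=\frac{\mu H'\bar\psi}{1-\mu^2}.$$
The second entry attains the maximum exactly when $\psi(x)\ge\psi^*:=\mu\bar\psi/(1+\mu)$. Since $0<\psi^*<\beta/8$, this happens at every prize and nowhere in $[0,1/2]^d$. The mean of $U$ at a uniform prize is thus $H'\bar\psi+\mu\Gamma=\Gamma/\mu$.

We must check that $U$ is the maximum over actions of $1-c+\gamma PU$. For load and probe, this quantity is $\gamma^2\Gamma+\gamma\Gamma/(H\mu)=\Gamma$. For hold it is $(1-\gamma^2)(H'\psi+\mu\Gamma)+\gamma^2U$. This proves the claim. It also shows that hold is optimal where $\psi\ge\psi^*$, and that load and probe are optimal elsewhere.

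*Gains.* The tilt $\zeta$ raises the mean of $\omega$ by $\zeta/6$. So the gain of a probe is $\mu\beta\zeta(x)/48$, which lies in $[0,\sigma]$.

Consider the strategy that holds where $\psi\ge\psi^*$, and otherwise repeatedly loads $\ell-1$ times toward $y_i$ and then probes. Each such probe has $\beta\zeta\ge\sigma/2$, and so has gain at least $\sigma/288$. From a state with $\psi<\psi^*$, the $j$-th probe is reached before any prize with probability $\gamma^{j\ell-1}$, and it is discounted by the same factor. By (8), the discounted gains total $\Omega(\sigma H/m)$. From any other state, the strategy first waits to return to the origin, which multiplies this bound by $\mu\ge1/3$. Condition 2 follows when $C_1$ is large. □

**Theorem 5.1** *Let $d\ge2$ and $|A|\ge4$. Consider the nonexpansive processes of order $p$.*

1. *Let $H$ exceed a constant depending on $d$, let $e^{-H}\le\epsilon\le1$, and put $n=H^{1+1/q}/\epsilon$. If $p\le r$, the discounted learning time is $\tilde\Omega(n^dH^3/\epsilon^2)$. If $p>r$, it is $\tilde\Omega(n^{d-1})$, even for deterministic processes.*
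2. *Let $\epsilon$ be below a constant depending on $d$, and put $n=\epsilon^{-(1+1/q)}$. For processes of span at most 1, the nondiscounted learning time is $\tilde\Omega(n^d/\epsilon)$ if $p\le r$, and $\tilde\Omega(n^{d-1})$ if $p>r$.*

PROOF: Use Lemma 5.3 when $p\le r$, and Lemma 5.2 when $p>r$. Any further actions duplicate a load. Let $T$ be the largest integer allowed by Lemma 5.1.

For part 1, take $\eta=\epsilon/H$ and $\beta=1$. Then $m\le3H$, and $\sigma\to0$ as $H\to\infty$, uniformly in $\epsilon$. The values of $N$ and $\chi$ make $T$ as large as claimed. Since $n^{d-1}\ge H^{3/2}/\epsilon$, the requirements $N\ge4\Lambda$ and $T\ge2\Lambda H$ hold for large $H$. Lemma 5.1 gives loss at least $2\epsilon$.

For part 2, take $\eta=\epsilon$, $H=1/(4C_1\epsilon\log(1/\epsilon))$, and $\beta=1/H$. For small $\epsilon$ we have $m\le2\log(1/\epsilon)$, so $m\le3H$ and $2\sigma\le\beta$. In Lemma 5.3 we have $\chi\le1/H$. Again $T$ is as large as claimed, the requirements of Lemma 5.1 hold, and $\epsilon T>2$.

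Let $M_i^\circ$ be the nondiscounted process that follows $M_i$, but moves to the origin with probability $1/H$ after each step. It is nonexpansive of the same order. Its costs vary by at most $1/H$. Two copies that take the same actions can be coupled to meet within $H$ steps on average, so $M_i^\circ$ has span at most 1. The span of $V_i$ is also at most 1.

In $M_i^\circ$, the cost of a step equals the gap in $M_i$, plus $V_i(0)/H$, plus the expected decrease in $V_i$. So any agent's expected total cost is within 1 of $TV_i(0)/H$ plus its expected sum of gaps. An informed agent can make every gap zero. By Lemma 5.1, the learner's loss on some $M_i^\circ$ is at least $2\epsilon-2/T>\epsilon$. □

### 5.3 What if the transitions expand?

One might hope that nonexpansion is only a convenience. In discounted problems a little expansion can be absorbed by the discount. In nondiscounted problems there is nothing to absorb it. The following observation is the average-cost counterpart of the exponential dependence on the horizon shown in [MMPR24].

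**Theorem 5.2** *Fix $L>1$. Consider deterministic processes on $[0,1]$ with four actions, 1-Lipschitz costs, $L$-Lipschitz transitions, and span at most 1. For small $\epsilon$, their nondiscounted learning time is at least $\exp(c_L/\epsilon)$, where $c_L>0$ depends only on $L$.*

PROOF: Put $\psi(x)=\max(0,x-1/2)$. Let $u=2^{-j}$, and let $y$ be the center of one of $N=1/(4u)$ disjoint open intervals of radius $u$ in $[0,1/2]$. The actions are:

- Load $b$ costs $1-\psi(x)$ and leads to $\min(x,1/2)/2+b/4$.
- Probe costs 1 and leads to $1/2+\max(0,u-|x-y|)$.
- Grow costs 1 and leads to $1/2+\min(L\psi(x),1/2)$.

For any discount, let $U=H-V^*$ be the optimal saving. Nothing is saved until the first load from a state above $1/2$. That step saves at most $1/2$, and it ends where a load from $1/2$ would. So $U(x)\le1/2+U(1/2)$. Grow followed by probe always leads to $1/2$, so $U(x)\ge\gamma^2U(1/2)$. No two consecutive steps can both save, so $(1-\gamma^2)U(1/2)\le1/2$. Hence the span is at most 1.

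An agent that knows $y$ can load to within $u/2$ of it, probe, grow until $\psi=1/2$, and load. This saves $1/2$ once in every $C_Lj$ steps, for a constant $C_L$. With $j=\lfloor1/(8C_L\epsilon)\rfloor$, it saves at least $4\epsilon T-1/2$ in $T$ steps.

A learner starting at 0 saves nothing until it probes the hidden interval, and until then its observations do not depend on $y$. For some $y$, the probability of such a probe within $T$ steps is at most $T/N$. Take $T=\lfloor\epsilon N\rfloor$. The learner's expected saving is at most $\epsilon T/2$, so its loss exceeds $\epsilon$. □

## 6 Conclusions and further research

We have given an online learning rule, based on a stable approximator, whose cost per dimension has the optimal exponent in nonexpansive environments. For Euclidean distance and mean-square nonexpansion, that cost is $H^{3/2}/\epsilon$ with discounting, and $\epsilon^{-3/2}$ without discounting when the span is bounded. The older exponent 2 remains necessary when $p=1$ or $r=1$. The gain comes from the second-order term in Lemma 2.2, which lets the grid be coarser than the per-step error would suggest.

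The factors that do not grow with dimension remain open. For $p\le r$, our bounds differ by $H$ with discounting and by $\epsilon^{-2}$ without it. The factor $H$ comes from the learning rate, which forgets old targets quickly enough to follow the opponent in the derived game. A real environment is less free than that opponent, and a better rule might take advantage of this.

Our rule must also be told the norm in which its environment is nonexpansive, and it assumes finitely many actions. Many systems are nonexpansive only after a change of coordinates. It would be valuable to learn such coordinates online while keeping the exponents proved here.

## References

[ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[AGL08] M. Akian, S. Gaubert, and A. Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. *SIAM Journal on Control and Optimization*, 47(2), 2008.

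[AMK13] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

[Bac19] F. Bach. Max-plus matching pursuit for deterministic Markov decision processes. arXiv:1906.08524, 2019.

[Bel26] D. Belomestny. When does noise make optimal planning easier? arXiv:2612.32437, 2026.

[CL84] M. G. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton–Jacobi equations. *Mathematics of Computation*, 43, 1984.

[DL11] F. Delarue and F. Lagoutière. Probabilistic analysis of the upwind scheme for transport equations. *Archive for Rational Mechanics and Analysis*, 199, 2011.

[DMP+21] O. D. Domingues, P. Ménard, M. Pirotta, E. Kaufmann, and M. Valko. Kernel-based reinforcement learning: a finite-time analysis. In *International Conference on Machine Learning*, 2021.

[DVZ19] S. Dong, B. Van Roy, and Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.

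[DVZ22] S. Dong, B. Van Roy, and Z. Zhou. Simple agent, complex environment: efficient reinforcement learning with agent states. *Journal of Machine Learning Research*, 23, 2022.

[FM00] W. H. Fleming and W. M. McEneaney. A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering. *SIAM Journal on Control and Optimization*, 38(3), 2000.

[Gor95] G. J. Gordon. Stable function approximation in dynamic programming. Technical Report CMU-CS-95-103, Carnegie Mellon University, 1995.

[JABJ18] C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? In *Advances in Neural Information Processing Systems*, 2018.

[KS88] N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[LK24] Y. Liu and M. A. S. Kolarijani. Fitted Q-iteration via max-plus-linear approximation. arXiv:2409.08422, 2024.

[LLW26] K. Long, Y. Li, and X. Wu. Improved model-based reinforcement learning with smooth kernels. arXiv:2605.07218, 2026.

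[MMPR24] D. Maran, A. M. Metelli, M. Papini, and M. Restelli. Projection by convolution: optimal sample complexity for reinforcement learning in continuous-space MDPs. arXiv:2405.06363, 2024.

[OR12] R. Ortner and D. Ryabko. Online regret bounds for undiscounted continuous reinforcement learning. In *Advances in Neural Information Processing Systems*, 2012.

[QR11] M. Quincampoix and J. Renault. On the existence of a limit value in some nonexpansive optimal control problems. *SIAM Journal on Control and Optimization*, 49(5), 2011.

[SBY19] S. R. Sinclair, S. Banerjee, and C. L. Yu. Adaptive discretization for episodic reinforcement learning in metric spaces. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 3(3), 2019.

[SS19] Z. Song and W. Sun. Efficient model-free reinforcement learning in metric spaces. arXiv:1905.00475, 2019.

[SX18] D. Shah and Q. Xie. Q-learning with nearest neighbors. arXiv:1802.03900, 2018.

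[WJL+20] C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma, and R. Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. In *International Conference on Machine Learning*, 2020.

[ZL23] P. Zhao and L. Lai. Minimax optimal Q learning with nearest neighbors. arXiv:2308.01490, 2023.
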